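\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCD}{\ensuremath{\mathcal{ALC}[\mathcal{D}]}}
\newcommand{\ELbot}{\ensuremath{\mathcal{EL}_\bot}}
\newcommand{\ELD}{\ensuremath{\mathcal{EL}_\bot[\mathcal{D}]}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Nmc}{\mathcal{N}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\AL}{A_{\mathrm{LHS}}}
\newcommand{\AR}{A_{\mathrm{RHS}}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\sub}{\mathsf{sub}}

\title{A Short Correctness Proof for Resolution in \ALC{}\\ with p-Admissible Concrete Domains}
\author{Claude}
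\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consequences of a Description Logic ontology can be explained by deriving them in a calculus. Alrabbaa, Baader, Borgwardt, Koopmann, and Kovtunova designed a resolution method for this purpose, for \ALC{} with a p-admissible concrete domain and no role paths. We give a short, self-contained proof of their theorem that the method decides subsumption in exponential time. The original proof obtains a countermodel as the limit of a repair process. We define a finite one directly from greedy hitting sets of the saturated clause set. One argument covers ordered resolution, the deletion of tautologies and subsumed clauses, and the on-demand generation of concrete domain clauses. Like the original proof, it concerns saturation without the set-of-support restriction, and we read implications between constraints so that they respect undefined features. Examples show that the statement would be false otherwise.
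\end{abstract}

\section{Introduction}

Description Logics (DLs)~\cite{BHLS} are used to write down the terminology of an application as an ontology, from which a reasoner then infers subsumptions between concepts. Concrete domains (CDs)~\cite{BH} let such an ontology speak about numbers. For example, the axiom
\[
\mathsf{Parcel}\sqcap[\mathsf{gross}-\mathsf{net}=0]\sqsubseteq\mathsf{Unwrapped}
\]
compares two weights of the same object. To explain a subsumption that depends on such axioms, one needs a derivation that contains both logical and numerical steps.

Alrabbaa et al.~\cite{ABBKK} show how to compute such derivations for p-admissible CDs~$\Dmc$, provided that constraints contain no role paths and thus refer to a single object. Their most general procedure is a resolution method for the DL \ALCD{}. The subject of the present paper is its correctness theorem~\cite[Theorem~4]{ABBKK}: the method is sound and complete, and it runs in exponential time.

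The difficult part is completeness, and the only proof we know of is the one in the appendix of~\cite{ABBKK}. It imposes four conditions on the order of literals and extends this order to clauses. It then builds an unbounded sequence of interpretations, each time repairing the least violated clause at the oldest element that violates one. A monotonicity argument shows that repairs are not undone, and an analysis of three cases shows that a negative literal never needs repair. Completeness proofs are also known for related calculi. The modal resolution calculus of Nalon and Dixon~\cite{ND} has close counterparts of the role rules of~\cite{ABBKK}, and is treated by induction over deletions from a graph of types (see also~\cite{NMD}). The consequence-based calculus of Siman\v{c}\'ik et al.~\cite{SKH} is treated by a canonical model whose elements are indexed by contexts. Neither deals with concrete domains.

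Our proof needs no sequence of interpretations, no order on clauses, and only one condition on the order of literals. It rests on the fact that every rule removes one literal from each of some clauses and unites what remains. Take a set of literals that meets all derived clauses, and in which each literal is the only one to meet a certain clause. No rule can remove these literals from these clauses, since the set would miss the conclusion. For propositional resolution, this says that the set is free of contradictions. For the role rules, it says that the required role successors exist.

For propositional resolution, this idea is due to Bezem~\cite{Bezem}. It was adapted to orders and redundancy by Socher-Ambrosius~\cite{Socher} and de Nivelle~\cite{Nivelle}, and selecting literals in increasing order is also familiar from Bachmair and Ganzinger~\cite{BG}. Our contribution is to apply it to hitting sets that avoid a prescribed set of auxiliary literals. The avoided sets, which resemble the contexts of~\cite{SKH}, are the elements of the countermodel. The counterexample to the subsumption and all role successors then come from the same short lemma. We do not use any result of~\cite{ABBKK}, nor the completeness of any other calculus.

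Two points in the description of the method in~\cite{ABBKK} need care. First, an implication between constraints must not assert that a possibly undefined feature has a value. Second, the main text of~\cite{ABBKK} lists a set-of-support restriction among its optimizations, which the proof there does not treat. We do not impose it either. Examples~\ref{ex:partial} and~\ref{ex:sos} show that the theorem would be false under the other reading of either point.

\section{\ALC{} with Concrete Domains}

We follow the notation of~\cite{ABBKK}.

\subsection{Description Logics}

\ALC{} \emph{concepts} are built from concept names, $\top$, and $\bot$ using $\neg C$, $C\sqcap D$, $C\sqcup D$, $\exists r.C$, and $\forall r.C$, where $r$ is a role name. An \emph{interpretation} $\Imc$ has a non-empty domain $\Delta^\Imc$, and maps concept names to subsets of it and role names to binary relations on it. The Boolean constructors denote the set operations. An element belongs to $(\exists r.C)^\Imc$ if some $r$-successor of it is in $C^\Imc$, and to $(\forall r.C)^\Imc$ if all of them are. An \emph{ontology} $\Omc$ is a finite set of axioms $C\sqsubseteq D$, and $\Imc$ is a \emph{model} of it if $C^\Imc\subseteq D^\Imc$ for all of them. We write $\Omc\models C\sqsubseteq D$ if this inclusion holds in all models of~$\Omc$.

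\subsection{Concrete Domains}

A \emph{concrete domain} $\Dmc$ is a non-empty set with a family of relations on it, among them the false nullary predicate $\bot$ and the true unary predicate $\top$. A \emph{constraint} is a predicate applied to variables, which are also called \emph{features}. For finite sets $\Gamma,\Theta$ of constraints, the implication $\bigwedge\Gamma\to\bigvee\Theta$ is \emph{valid} if all total assignments satisfy it. The CD is \emph{convex} if, whenever such an implication with $\Theta\neq\emptyset$ is valid, so is $\bigwedge\Gamma\to\beta$ for some $\beta\in\Theta$. It is \emph{p-admissible}~\cite{BBL} if, in addition, validity is decidable in polynomial time. We fix a p-admissible~$\Dmc$.

The DL \ALCD{} has an additional concept $[\alpha]$ for each constraint~$\alpha$. An interpretation now equips each element with a \emph{partial} assignment. Such an assignment \emph{satisfies} $\alpha$ if it is defined on the set $\var(\alpha)$ of variables of $\alpha$ and makes $\alpha$ true, and $[\alpha]^\Imc$ consists of the elements whose assignment satisfies~$\alpha$. We write
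\[
\Gamma\vdash\beta\quad\text{if}\quad\textstyle\bigwedge\Gamma\to\beta\text{ is valid and }\var(\beta)\subseteq\var(\Gamma).
\]
In this case, every partial assignment that satisfies $\Gamma$ also satisfies~$\beta$.

\begin{example}\label{ex:partial}
The condition on variables is not stated in~\cite{ABBKK}, but soundness depends on it. The implication $\bigwedge\emptyset\to\top(x)$ is valid. Using it, one would infer $A\sqsubseteq B$ from $[\top(x)]\sqsubseteq B$, although $x$ may be undefined at an element of~$A$.
\end{example}

Convexity enters only through the following standard observation (cf.~\cite{BBL}).

\begin{lemma}\label{lem:convex}
Let $\Gamma,\Theta$ be finite sets of constraints with $\Gamma\nvdash\beta$ for all $\beta\in\Theta\cup\{\bot\}$. Then some partial assignment satisfies all constraints in $\Gamma$ and none in~$\Theta$.
\end{lemma}

\begin{proof}
Let $\Theta'$ consist of those $\beta\in\Theta\cup\{\bot\}$ with $\var(\beta)\subseteq\var(\Gamma)$. By convexity, some total assignment falsifies $\bigwedge\Gamma\to\bigvee\Theta'$. Restrict it to $\var(\Gamma)$.
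\end{proof}

If features are required to be total, one drops the condition on variables and the final restriction. Everything below then holds with plain validity in place of~$\vdash$.

\section{Reasoning in \ALCD{}}\label{sec:method}

We now describe the method of~\cite{ABBKK} for deciding $\Omc\models C\sqsubseteq D$. After adding $A\sqsubseteq C$ and $D\sqsubseteq B$ to $\Omc$, for fresh concept names $A$ and $B$, the question is whether $\Omc\models A\sqsubseteq B$. Let $\Cmc(\Omc)$ be the set of constraints in $\Omc$, and let $\Omc^{-\Dmc}$ result from replacing each $[\alpha]$ by a fresh concept name~$A_\alpha$. In this and the next section, $A_\alpha$ is always interpreted as $[\alpha]$, so that $\Omc$ and $\Omc^{-\Dmc}$ have the same models.

\subsection{The Resolution Calculus}

A \emph{literal} has the form $P$, $\neg P$, $\exists r.E$, or $\forall r.E$, for concept names $P$ and~$E$. A \emph{clause} $K$ is a finite set of literals. It is written as a disjunction and stands for the axiom $\top\sqsubseteq K$.

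The ontology $\Omc^{-\Dmc}$ is normalized into a set $\Nmc$ of clauses in the usual way, by passing to negation normal form and naming subconcepts. This takes polynomial time. In particular, a concept $C'$ under a role restriction is replaced by a fresh name $E$, called a \emph{definer}, and $\neg E\sqcup C'$ is normalized in turn. Hence no definer occurs as a positive literal. Every model of $\Nmc$ is a model of $\Omc$, and every model of $\Omc$ becomes a model of $\Nmc$ if the new names are interpreted as the concepts they replace. The query is represented by two \emph{special clauses} $\AL\sqcup A$ and $\AR\sqcup\neg B$, where $\AL$ and $\AR$ are fresh. The aim is to derive a subclause of
\[
F_0:=\AL\sqcup\AR.
\]

We call $\AL$, $\AR$, and the negated definers \emph{low} literals. Let $\Lambda$ consist of the low literals, the literals of $\Nmc$ and of the special clauses, and all $A_\alpha$ and $\neg A_\alpha$ with $\alpha\in\Cmc(\Omc)$. All clauses below are subsets of~$\Lambda$. Note that
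\begin{equation}\label{eq:low}
\text{if both $P$ and $\neg P$ are in $\Lambda$, then neither is low.}
\end{equation}
Fix any linear order on $\Lambda$ in which the low literals precede all others. The orders used in~\cite{ABBKK} have this property. The rules are
\[
\frac{K_0\sqcup\underline{P}\qquad K_1\sqcup\underline{\neg P}}{K_0\sqcup K_1}
\qquad\qquad
\frac{K_0\sqcup\underline{\exists r.E}\qquad K_1\sqcup\underline{\forall r.E_1}\quad\dots\quad K_n\sqcup\underline{\forall r.E_n}\qquad M}{K_0\sqcup K_1\sqcup\dots\sqcup K_n}
\]
where $n\geq0$ and $E_1,\dots,E_n$ are distinct. The left rule is \textbf{A1}. The right rule has two forms: \textbf{r1}, where $M=\neg E_1\sqcup\dots\sqcup\neg E_n$, and \textbf{r2}, where $M=\neg E\sqcup\neg E_1\sqcup\dots\sqcup\neg E_n$. The underlined literals, which are removed from their premises, are the \emph{pivots}. An inference is \emph{ordered} if each pivot is the largest literal of its premise.

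\subsection{Adding the Concrete Domain}

Each implication $\Gamma\vdash\beta$ with $\Gamma\subseteq\Cmc(\Omc)$ and $\beta\in\Cmc(\Omc)\cup\{\bot\}$ yields a \emph{CD clause}
\[
\textstyle\bigsqcup_{\alpha\in\Gamma}\neg A_\alpha\ \sqcup\ A_\beta,
\]
where $A_\beta$ is omitted if $\beta=\bot$. This clause is \emph{relevant} for a clause set $\Smc$ if $\Gamma$ is subset-minimal with $\Gamma\vdash\beta$ and the complement of each of its literals occurs as a literal in~$\Smc$.

A clause is \emph{redundant} for $\Smc$ if it has a subclause in $\Smc$ (possibly itself) or is a \emph{tautology}, i.e., contains a pair $P,\neg P$. The set $\Smc$ is \emph{saturated} if all conclusions of ordered inferences from $\Smc$ and all relevant CD clauses are redundant.

The method initializes $\Smc$ with $\Nmc$ and the special clauses, and performs the following steps in any order:
\begin{itemize}
\item add a non-redundant clause that is a CD clause or the conclusion of an inference from $\Smc$;
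\item delete a clause that is a tautology or has a proper subclause in $\Smc$.
\end{itemize}
It may stop once $\Smc$ is saturated or contains a subclause of~$F_0$. Thus deletions, unordered inferences, and irrelevant CD clauses are allowed but never required, and the following theorem covers the plain method as well as its ordered, on-demand version.

\begin{theorem}[{\cite[Theorem~4]{ABBKK}}]\label{thm:main}
Let $\Dmc$ be p-admissible, $\Omc$ an \ALCD{} ontology, and $C,D$ \ALCD{} concepts. Every run of the above method (which uses $\vdash$ for CD clauses and has no set-of-support restriction) takes at most exponential time. It derives $\AL\sqcup\AR$ or a subclause of it iff $\Omc\models C\sqsubseteq D$.
\end{theorem}

Since the order of steps is arbitrary, a set of support may be used to choose which inferences come first. However, the other inferences cannot be forbidden.

\begin{example}\label{ex:sos}
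In the strategy described in~\cite[Section~5.1]{ABBKK}, every inference needs a premise from the support. The support consists of the special clauses, all conclusions, and all clauses containing $\neg E$ for a definer $E$ that occurs under a role restriction in the support. The consistent ontology
\[
\{\,A\sqsubseteq\exists r.Y,\quad\top\sqsubseteq\forall r.X,\quad\top\sqsubseteq\forall r.\neg X\,\}
\]
entails $A\sqsubseteq B$, since $A$ is empty in all its models. Its clauses are
\[
\neg A\sqcup\exists r.E,\quad\neg E\sqcup Y,\quad\forall r.E_1,\quad\neg E_1\sqcup X,\quad\forall r.E_2,\quad\neg E_2\sqcup\neg X.
\]
Even without an order, the support gains only $\AL\sqcup\exists r.E$ and $\neg E\sqcup Y$. The role rules lack a premise $M$, because deriving $\neg E_1\sqcup\neg E_2$ takes two clauses from outside the support. Hence no subclause of $F_0$ is derived.
\end{example}

\section{Proving Correctness}

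\subsection{Choosing Hitting Sets}

Let $\Smc$ be saturated. We call a set $F$ of low literals \emph{open} if no clause of $\Smc$ is a subset of~$F$. Each open set will be a domain element, and the next lemma selects the literals that will satisfy the clauses there.

\begin{lemma}\label{lem:hit}
For every open set $F$, there is a set $H_F\subseteq\Lambda\setminus F$ such that
\begin{enumerate}
\item[(a)] $H_F$ meets every redundant clause;
\item[(b)] $H_F$ contains no pair $P,\neg P$;
\item[(c)] if $\exists r.E\in H_F$, then $\{\neg E\}\cup\{\neg E'\mid\forall r.E'\in H_F\}$ is open.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Smc'$ consist of $\Smc$ and all clauses $P\sqcup\neg P$ over~$\Lambda$. By openness and~\eqref{eq:low}, every clause of $\Smc'$ has a literal outside~$F$. Start with $H_F=\emptyset$ and go through $\Lambda\setminus F$ in increasing order. Add the current literal $L$ to $H_F$ if it is the largest literal outside $F$ of some clause of $\Smc'$ that $H_F$ does not yet meet, and call one such clause~$K_L$.

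In the end, $H_F$ meets every clause of $\Smc'$, which gives~(a). Moreover, $K_L\cap H_F=\{L\}$ for all $L\in H_F$: the literals added earlier miss $K_L$, and those added later are too large. If $L$ is not low, then it exceeds all of $F$, so it is the largest literal of~$K_L$.

Suppose that (b) or (c) fails. We find an ordered inference from $\Smc$ in which every pivot $L$ lies in $H_F$ and has the premise~$K_L$.
\begin{itemize}
\item If $P,\neg P\in H_F$, then neither is low by~\eqref{eq:low}. The clauses $K_P$ and $K_{\neg P}$ meet $H_F$ only once, so they differ from $P\sqcup\neg P$ and belong to~$\Smc$. Apply \textbf{A1} to them.
\item If some $M\in\Smc$ is a subset of the set in~(c), write $M\setminus\{\neg E\}=\{\neg E_1,\dots,\neg E_n\}$. The clauses $K_{\exists r.E},K_{\forall r.E_1},\dots,K_{\forall r.E_n}$ contain role restrictions, so they belong to~$\Smc$. Apply \textbf{r1} or \textbf{r2} to them and~$M$.
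\end{itemize}
The conclusion is a union of sets $K_L\setminus\{L\}$, so $H_F$ misses it. But it is redundant by saturation, which contradicts~(a).
\end{proof}

\subsection{Building the Countermodel}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A redundant clause stays redundant throughout a run. Indeed, if a subclause of it is deleted, then either the clause is a tautology or a smaller subclause remains.

\smallskip\noindent\emph{Running time.}
Let $m=|\Lambda|$, which is polynomial in the input size. By the above, each of the $2^m$ clauses enters and leaves $\Smc$ at most once. An inference has at most $m+2$ premises. To find a step or to detect saturation, it thus suffices to inspect $2^{O(m^2)}$ inferences and $2^{O(m)}$ implications, and each implication can be tested in polynomial time.

\smallskip\noindent\emph{Soundness.}
Let $\Imc$ be a model of $\Omc$ with $d\in A^\Imc\setminus B^\Imc$. Extend it to a model of $\Nmc$, and interpret $\AL$ and $\AR$ as $\Delta^\Imc\setminus\{d\}$. Then $\Imc$ satisfies the special clauses and all CD clauses. It also satisfies all conclusions, because an element that satisfies the premises but not the conclusion satisfies all pivots. For \textbf{A1} this is impossible, and for \textbf{r1} and \textbf{r2} it yields an $r$-successor that violates~$M$. Since $d$ violates every subclause of $F_0$, none is derived.

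\smallskip\noindent\emph{Completeness.}
Assume that no subclause of $F_0$ is derived. Then the final set $\Smc$ is saturated and $F_0$ is open. Let $\Delta^\Imc$ consist of all open sets. Using Lemma~\ref{lem:hit}, define
\[
P^\Imc:=\{F\mid\neg P\notin H_F\},\qquad
r^\Imc:=\{(F,G)\mid\neg E\in G\text{ for all }\forall r.E\in H_F\}
\]
for all role names $r$ and all concept names $P$ other than the~$A_\alpha$.

To define the features at $F$, let $H'_F$ be the set of literals of $H_F$ that occur in $\Smc$, and put
\[
\Gamma:=\{\alpha\mid A_\alpha\in H'_F\},\qquad\Theta:=\{\beta\mid\neg A_\beta\in H'_F\}.
\]
If $\Gamma\vdash\beta$ for some $\beta\in\Theta\cup\{\bot\}$, then a minimal subset of $\Gamma$ with this property yields a relevant CD clause whose literals all have their complement in~$H_F$. This clause is redundant by saturation, which contradicts (a) and~(b). Hence Lemma~\ref{lem:convex} provides a partial assignment that satisfies all of $\Gamma$ and none of $\Theta$, and we equip $F$ with it.

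We claim that $F\in L^\Imc$ for all $L\in H'_F$. For $A_\alpha$ and $\neg A_\alpha$, this holds by the choice of the assignment. For the other literals $\neg P$ it holds by definition, and for the other literals $P$ by~(b). For role restrictions, note that $\neg E\in G$ implies $G\in E^\Imc$, since $H_G$ avoids~$G$. Thus $\forall r.E$ holds at $F$ by the definition of $r^\Imc$, and for $\exists r.E$ the open set in~(c) is an $r$-successor of $F$ in~$E^\Imc$.

By (a) and the claim, $\Imc$ satisfies $\Smc$, and hence all redundant clauses. These include $\Nmc$, so $\Imc$ is a model of~$\Omc$. The special clauses are redundant and are not tautologies, so each has a subclause in $\Smc$, which $H'_{F_0}$ meets outside~$F_0$. Therefore $A,\neg B\in H'_{F_0}$, and the claim gives $F_0\in A^\Imc\setminus B^\Imc$. This shows that $\Omc\not\models A\sqsubseteq B$.
\end{proof}

\section{Conclusion}

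We have proved the correctness of saturation for \ALCD{} with p-admissible $\Dmc$ by reading a finite countermodel off greedy hitting sets. Since the role rules are handled by the same argument as propositional resolution, the order only has to put the low literals first. For the sublogic \ELD{}, a separate polynomial-time algorithm is given in~\cite{ABBKK}. Its correctness follows from Lemma~\ref{lem:convex} and the usual canonical model, as we record in the appendix.

The conclusion of~\cite{ABBKK} asks about CDs that are not convex. Our proof shows what has to change in the decision procedure. As CD clauses, take $\bigsqcup_{\alpha\in\Gamma}\neg A_\alpha\sqcup\bigsqcup_{\beta\in\Theta}A_\beta$ whenever no partial assignment satisfies all of $\Gamma$ and none of $\Theta$, in the spirit of~\cite[Theorem~2.14]{Lutz}. Call such a clause relevant if it is subset-minimal and the complements of its literals occur in~$\Smc$. Then (a) and (b) yield the assignment at $F$ without Lemma~\ref{lem:convex}, and the rest of the proof is unchanged, provided that these clauses can be recognized in exponential time. We have not addressed how such clauses could be explained to a user.

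\appendix

\section{Reasoning in \ELD{}}

This appendix is not needed for Theorem~\ref{thm:main}. Its argument is the canonical model construction of~\cite{BBL,KKS}, which is also used in~\cite{ABBKK}, and we claim no new idea for it.

The DL \ELD{} is the fragment of \ALCD{} without $\neg$, $\sqcup$, and~$\forall$. Let $\sub(\cdot)$ denote the set of subconcepts of an ontology. Algorithm~1 of~\cite{ABBKK} maintains an \ELbot{} ontology $\Omc'$, initially $\Omc^{-\Dmc}$, in which the $A_\alpha$ are ordinary concept names. We write $C\leq D$ for $\Omc'\models C\sqsubseteq D$, which is decidable in polynomial time~\cite{BBL}. In each round, the algorithm computes
\[
\Gamma_C:=\{\alpha\in\Cmc(\Omc)\mid C\leq A_\alpha\}
\]
for each $C\in\sub(\Omc^{-\Dmc})$. If $\Gamma_C\vdash\bot$, it adds $\bigsqcap_{\alpha\in\Gamma_C}A_\alpha\sqsubseteq\bot$ to~$\Omc'$. Otherwise, it adds $\bigsqcap_{\alpha\in\Gamma_C}A_\alpha\sqsubseteq A_\beta$ for all $\beta\in\Cmc(\Omc)$ with $\Gamma_C\vdash\beta$. When a round leaves the subsumptions between subconcepts unchanged, it returns $\leq$ on $\sub(\Omc^{-\Dmc})$, with each $A_\alpha$ read as~$[\alpha]$.

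\begin{theorem}[{\cite[Theorem~1]{ABBKK}}]
For p-admissible $\Dmc$ and an \ELD{} ontology $\Omc$, this algorithm (which uses $\vdash$ for implications) computes in polynomial time exactly the pairs $C,D\in\sub(\Omc)$ with $\Omc\models C\sqsubseteq D$.
\end{theorem}

\begin{proof}
The sets $\Gamma_C\subseteq\Cmc(\Omc)$ only grow, and after a round in which none grows, no new axiom is added. Hence there are polynomially many rounds, each of polynomial cost. The output is sound, since every model of $\Omc$ satisfies $\Omc'$ when $A_\alpha$ is interpreted as~$[\alpha]$.

For completeness, consider the final $\Omc'$ and subconcepts $C_0\not\leq D_0$. Define
\[
\Delta^\Imc:=\{C\in\sub(\Omc^{-\Dmc})\mid C\not\leq\bot\},
\]
which contains $C_0$. On this domain, let $P^\Imc:=\{C\mid C\leq P\}$ and $r^\Imc:=\{(C,C')\mid C\leq\exists r.C'\}$. For $C\in\Delta^\Imc$, the added axioms ensure that $\Gamma_C\nvdash\bot$ and that $\Gamma_C\nvdash\beta$ for all $\beta\in\Cmc(\Omc)\setminus\Gamma_C$. Lemma~\ref{lem:convex} thus provides assignments such that $[\alpha]^\Imc=A_\alpha^\Imc$ for all $\alpha\in\Cmc(\Omc)$.

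By induction on $D\in\sub(\Omc^{-\Dmc})$, an element $C$ is in $D^\Imc$ iff $C\leq D$. Only the case $D=\exists r.D'$ is not immediate. If $C\leq\exists r.D'$, then $D'$ is in $\Delta^\Imc$, is an $r$-successor of $C$, and lies in $(D')^\Imc$. Conversely, $C\leq\exists r.C'$ and $C'\leq D'$ imply $C\leq\exists r.D'$. By transitivity of $\leq$, it follows that $\Imc$ is a model of $\Omc^{-\Dmc}$, and hence of~$\Omc$. Finally, $C_0\in C_0^\Imc\setminus D_0^\Imc$.
\end{proof}

\end{document}
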